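\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,cite}
\usepackage{algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dkl}{D_{\textup{KL}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{application}{Application}

\begin{document}

\title{Removing Causal Influence in Ad-Hoc Federated Inference with Polynomial Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ agents that help a fusion center identify a state of nature over a multi-hop network whose topology nobody knows. We ask whether the causal impact of every coalition of $f$ agents on the decision can be driven to zero at a scalable communication cost. It has been known since 1981 that vertex connectivity $2f+1$ is necessary and sufficient for reliable communication in such networks, but the known protocols without signatures need exponential communication. We give a deterministic protocol that works at this connectivity and whose communication is polynomial in $K$, with an exponent independent of $f$. When the fusion center can broadcast, it suffices to feed back one influence score per agent. Our main theorem shows that the agents can emulate this broadcast, because a coalition that obstructs them thereby improves their estimates of who belongs to it. As a consequence, reliable transmission and Byzantine agreement in unknown networks have polynomial communication at optimal resilience.
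\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{evices} that each see part of a scene decide better together than alone. In exchange, every participant gains some control over the outcome. Kayaalp, \.Inan, Koivunen, and Sayed \cite{kiks} made this control measurable in a federated architecture. They intervene on the messages of one agent and record how far the belief of the fusion center (FC) moves away from the truth. Under geometric averaging this \emph{causal impact} is positive, whether the FC broadcasts to everyone (asymmetric communication) or answers only the agents that reach it (symmetric communication). Their motivation is robust decision making in ad-hoc networks, and they name robust fusion and peer-to-peer networks as next steps.

This paper takes up the question behind both steps. Can the impact of every small coalition be \emph{removed}, in a network that nobody has mapped, at a cost that scales?

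\begin{application}[\textbf{Vehicles out of range}]
Vehicles report an icy road to a roadside unit through other vehicles. Each knows only its neighbors, and no keys have been distributed. A compromised vehicle can alter what it relays, invent reports of others, and describe a different network to each neighbor. Taking a median at the roadside unit does not help, since one relay can forge any number of reports. \hfill\qedsymbol
\end{application}

Dolev \cite{dolev} showed that $f$ such agents can be overcome in an unknown network exactly when its connectivity is at least $2f+1$. His protocol forwards a copy of each message along every path, so its cost is factorial in the size of the network \cite{bft}. We show that polynomial communication suffices.

\subsection{Contributions}

\begin{itemize}
\item For asymmetric communication, we give a simple protocol in which the FC feeds back an influence score for each agent. It removes the impact of all coalitions under the weakest possible condition (Theorem~\ref{th:asym}).
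\item We prove that every $(2f+1)$-connected network can emulate this feedback with polynomial communication (Theorem~\ref{th:list}). Hence the impact can also be removed under symmetric communication (Theorem~\ref{th:sym}).
\item We deduce polynomial bounds for peer-to-peer inference, reliable transmission, and Byzantine agreement in unknown networks (Corollary~\ref{cor:p2p}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:causal} describe the model and the causal impact, and Section~\ref{sec:results} states the results. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Causal influence and resilient inference}

The interventional measure of influence comes from \cite{ks,kiks}, where it is computed for fixed averaging rules. Byzantine-resilient learning rules \cite{sv,mrs} discard extreme beliefs locally and rely on graph conditions designed for such filtering. Other works assume a tree \cite{kail}, or a known graph with transferable authentication \cite{mc}.

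\subsection{Communication in unknown networks}

The closest earlier result is Dolev's \cite{dolev}. It has been extended to topology discovery \cite{nt} and dynamic networks \cite{mtd}. The modifications in \cite{bft} greatly reduce its cost in simulations. Agreement in general graphs has been obtained with exponential communication, or with polynomial messages under authentication \cite{cko}; see also \cite{sub}. For $f$ adversarial \emph{edges} and diameter $D$, \cite{hp} gives a broadcast protocol with $(fD\log K)^{O(f)}$ rounds. We know of no earlier signature-free protocol for unknown $(2f+1)$-connected networks whose worst-case communication is polynomial when $f$ grows with $K$.

Our proofs adapt several known techniques: approachability \cite{black} and price-driven path packing \cite{pst}; random dominating sets joined by short paths \cite{cgk}; random contraction \cite{karger,gkp}; dispute control \cite{bh}; sweep cuts \cite{acl}; minimal dense subgraphs \cite{mader}; sign sketches \cite{charikar} with few seeds \cite{newman}; and a least-squares potential as in weak regularity \cite{fk}. \\

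\noindent\textbf{Notation:} Boldface marks random variables, $\one_A$ is the indicator vector of a set $A$, and $\|\cdot\|$ is the Euclidean norm. Connectivity always means vertex connectivity.

\section{Federated Inference}\label{sec:model}

\subsection{Observations}

Agents $1,\dots,K$ seek the true state $\theta^\circ$ in a set $\Theta$ of $H$ hypotheses. Agent $k$ knows its likelihoods $L_k(\cdot|\theta)$ and collects $I$ independent observations from $L_k(\cdot|\theta^\circ)$. As in \cite{kiks}, the dependence across agents is arbitrary, and the FC does not know the likelihoods. Let
\begin{equation}
d_k(\theta)\triangleq\dkl\big(L_k(\cdot|\theta^\circ)\,\|\,L_k(\cdot|\theta)\big).
\end{equation}
Let $\rho<1$ be the largest value of $\int\!\sqrt{L_k(\xi|\theta^\circ)L_k(\xi|\theta)}\,d\xi$ over the pairs $(k,\theta)$ with $d_k(\theta)>0$.

\subsection{Two Communication Scenarios}

The FC is node $0$. The $n=K+1$ nodes form an undirected graph $G$. A node knows $n$, an integer $f\ge1$, its own identifier, and those of its neighbors. It knows nothing else about $G$. Time is slotted, and each edge carries one bit per slot in each direction. The cost of a protocol is its number of slots. Local computation is not counted.

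\subsubsection{Asymmetric communication} The FC can also broadcast one bit per slot to all agents, including those that cannot reach it directly.

\subsubsection{Symmetric communication} There is no broadcast. Only agents that can transmit to the FC receive from it.

\section{Causal Influence}\label{sec:causal}

An intervention on a set $M$ of at most $f$ agents replaces everything they send by arbitrary bits. These may differ from edge to edge and may depend on the whole execution. This includes the constant interventions of \cite{kiks}. Nodes outside $M$ are \emph{regular}. If $\widetilde{\bm\mu}$ is the final belief of the FC, the causal impact of $M$ is
\begin{equation}
C_M\triangleq\sup_{\text{interventions on }M}\big(1-\E\,\widetilde{\bm\mu}(\theta^\circ)\big).
\end{equation}
We average the belief itself, whereas \cite{kiks} averages log-belief ratios.

\begin{assumption}[\textbf{Redundant identifiability}]\label{as:id}
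For each $\theta\ne\theta^\circ$, there are $2f+1$ paths from agents with $d_k(\theta)>0$ to the FC that share no node other than the FC. \hfill\qedsymbol
\end{assumption}

For observations that are independent across agents, the classical cut argument \cite{dolev} shows that this is necessary in both scenarios. If it fails for $\theta$, Menger's theorem gives disjoint sets $M_0,M_1$ of at most $f$ agents each whose union meets all such paths. Let $W$ be the component of the FC after their removal. Run one copy of $W$ with two copies of the remaining network, fed with data from $\theta^\circ$ and from $\theta$. Both copies listen to $W$, while $W$ listens to $M_0$ in the first and to $M_1$ in the second. This is an execution under $\theta^\circ$ with $M_1$ intervened, and also one under $\theta$ with $M_0$ intervened. The two impacts therefore sum to at least $1$.

\section{Theoretical Results}\label{sec:results}

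Our basic routine is Algorithm~\ref{alg:collect}. A node $v$ collects reports from \emph{sources}, and each report lists the nodes that have handled it. The \emph{influence score} $s_k$ is the fraction of stored reports that list node $k$. An intervention on $M$ can have fabricated at most a fraction $\sum_{m\in M}s_m$ of them. Feeding the scores back steers later reports away from influential nodes.

The target for the scores is a closed convex set $\cP\subseteq[0,1]^n$ that is preserved by decreasing coordinates toward zero. A \emph{flow} is a probability distribution on paths from sources to $v$. Its \emph{load} $\ell_k$ is the probability that the path contains $k$. A node may have a list of purported queries. It then takes part in all their searches in parallel, labeling each message with its query.

\begin{algorithm}[t]
\caption{Collection at node $v$ with target $\cP$}\label{alg:collect}
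\begin{algorithmic}[1]
\State set $j=0$, $c=0\in\mathbb{Z}^n$, and $N=64nf^4$
\For{$N$ \emph{searches}}
\State $v$ issues a \textbf{query} that contains $j$, $c$, $\cP$, and the rule for being a source
\State nodes with the query compute the point $q\in\cP$ nearest to $c/j$ and the prices $p=c/j-q$ (with $p=q=0$ if $j=0$)
\State each source $k$ starts with the report $(\text{payload},\{k\})$
\State for $n$ steps, nodes send their reports to their neighbors; on receiving $(x,A)$ from $l$, node $k$ adopts $(x,A\cup\{l,k\})$ if it has no report or if this set is strictly cheaper
\State if $v$ has a report $(x,A)$ with $\langle p,\one_A\rangle\le\langle p,q\rangle$, it \textbf{stores} it and sets $c\gets c+\one_A$, $j\gets j+1$
\EndFor
\State the collection \textbf{succeeds} if $j=N$, with scores $s=c/N$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textbf{Collection}]\label{lem:collect}
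(a) The collection succeeds if, in every search, some flow through regular nodes that have the query has its load in $\cP$. (b) Upon success, $s$ is within distance $1/(8f^2)$ of $\cP$. (c) If moreover $\sum_{m\in M}s_m<1$, some stored report has traveled from a source through regular nodes only.
\end{lemma}
\begin{proof} Appendix~\ref{app:collect}. \end{proof}

For a set $J$ of regular nodes, let
\begin{equation}
\cP(J)\triangleq\big\{\ell\in[0,1]^n:\ \ell_k\le\tfrac1{f+1}\text{ for all }k\notin J\big\}.
\end{equation}
With this target, success implies $\sum_{m\in M}s_m\le\frac f{f+1}+\frac1{8f}<1$, so (c) always applies.

\begin{theorem}[\textbf{Asymmetric communication}]\label{th:asym}
Under Assumption~\ref{as:id}, a deterministic protocol with $O(HK^3f^4)$ slots achieves
\begin{equation}\label{eq:impact}
C_M\le KH\rho^{I}\qquad\text{for all }|M|\le f.
\end{equation}
\end{theorem}
\begin{proof}
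An agent \emph{rejects} $\theta$ if another hypothesis gives its data a strictly larger likelihood. Apply Markov's inequality to the square roots of the likelihood ratios. With probability at least $1-KH\rho^I$, every agent $k$ rejects exactly the hypotheses with $d_k(\theta)>0$. Assume this event.

For each $\theta$, the FC runs a collection with target $\cP(\{0\})$ whose sources are the agents that reject $\theta$. It broadcasts the queries and eliminates $\theta$ upon success. For $\theta\ne\theta^\circ$, at least $f+1$ of the paths in Assumption~\ref{as:id} avoid $M$, so $\theta$ is eliminated by Lemma~\ref{lem:collect}(a). By (c), $\theta^\circ$ is not. The FC puts its belief on the surviving hypothesis. Each search takes $O(n^2)$ slots.
\end{proof}

Without a broadcast, the queries must cross the network. An agent cannot tell a true query from a forged one, and each intervened neighbor can offer as many queries as the agent is able to forward. Our main result overcomes this.

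\begin{theorem}[\textbf{Emulated broadcast}]\label{th:list}
There are an absolute constant $c_0$ and a deterministic protocol for symmetric communication with the following property. Suppose that $|M|\le f$, that $G-M$ is $(f+1)$-connected, and that node $0$ has a string $x$ of known length $b$. After $(nb)^{c_0}$ slots, every regular node has a list of at most $(nb)^{c_0}$ strings that contains $x$.
\end{theorem}
\begin{proof} Appendices~\ref{app:prelim}--\ref{app:finish}. \end{proof}

In the proof, groups of nodes merge along connections whose width is only a small constant fraction of $f$. The coalition can forge or break such a connection, but only by placing $\Omega(f)$ of its members in one of polynomially many explicit sets of $O(f)$ nodes. Such a set reduces by $\Omega(f)$ the squared error of an estimate of $\one_M$. We show that when merging stalls, either $x$ gets through or \emph{all} estimates in the network can be improved. The squared error starts at no more than $f$, so this happens a bounded number of times. Each time, logarithmically many guessed bits select the improvements at all nodes at once.

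\begin{theorem}[\textbf{Symmetric communication}]\label{th:sym}
Let $G$ be $(2f+1)$-connected, and suppose that each $\theta\ne\theta^\circ$ has at least $2f+1$ agents with $d_k(\theta)>0$. A deterministic protocol with $HK^{O(1)}$ slots achieves \eqref{eq:impact}. The exponent does not depend on $f$.
\end{theorem}
\begin{proof}
Assumption~\ref{as:id} holds by Menger's theorem, and $G-M$ is $(f+1)$-connected. Run the protocol of Theorem~\ref{th:asym}, taking the hypotheses in a fixed order and sending each query by Theorem~\ref{th:list}. Forged queries only add polynomially many parallel searches.
\end{proof}

\begin{corollary}[\textbf{Peer-to-peer networks}]\label{cor:p2p}
Consider an unknown $(2f+1)$-connected network of $n$ nodes, any $f$ of which may be intervened upon.
\begin{enumerate}
\item Under the hypothesis of Theorem~\ref{th:sym}, the belief of every regular node satisfies \eqref{eq:impact} after $Hn^{O(1)}$ slots.
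\item Every regular node can send a bit to every other regular node without error in $n^{O(1)}$ slots.
\item If $n>3f$, Byzantine agreement is solvable deterministically in $n^{O(1)}$ slots.
\end{enumerate}
\end{corollary}
\begin{proof}
Any regular node $v$ can play the role of node $0$, which gives 1). If $v$ is itself a source, the trivial path is a flow. For 2), the receiver $v$ runs a collection with target $\cP(\{u,v\})$ in which the sender $u$ is the only possible source, and is one exactly when its bit is $1$. The collection succeeds exactly in that case. This simulates a complete network, where agreement with polynomial communication is known for $n>3f$ \cite{gm}.
\end{proof}

The conditions in 2) and 3) are necessary even with a known topology and unlimited communication \cite{dolev}. We stress that the exponent in Theorem~\ref{th:list} is very large and that the protocol uses exhaustive local searches. It shows that the communication is polynomial, but it is not a practical design.

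\section{Conclusion}

The causal impact of every coalition of $f$ agents can be made to decay exponentially in the number of observations, with polynomial communication and no knowledge of the topology. A broadcasting FC achieves this by feeding back influence scores. In a $(2f+1)$-connected network, the agents can replace the broadcast themselves. Natural next questions are whether the local computation can also be made polynomial, how small the exponent can be, and what happens on directed networks.

\appendices

\section{Proof of Lemma~\ref{lem:collect}}\label{app:collect}

Prices are nonnegative, since otherwise decreasing a coordinate of $q$ would bring it closer to $c/j$. By induction along a path of the flow, each node obtains a report no more expensive than the part of the path up to that node. So the report at $v$ costs at most $\langle p,\ell\rangle$. This is at most $\langle p,q\rangle$ because $q$ is the projection onto a convex set containing $\ell$. This proves (a).

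Let $e_j$ be the distance from $c/j$ to $\cP$. When a set $A$ is stored,
\begin{equation}
(j+1)^2e_{j+1}^2\le\|jp+\one_A-q\|^2\le j^2e_j^2+n.
\end{equation}
Hence $e_N^2\le n/N$, which is (b). In (c), some stored set avoids $M$. A regular node always adds the sender to the set, so tracing this report backward meets only regular nodes and ends at a source. \hfill\qedsymbol

\section{Preliminaries for Theorem~\ref{th:list}}\label{app:prelim}

\emph{Polynomial} means $(nb)^{O(1)}$ with an absolute exponent. Message lengths and loop counts are fixed in advance at their worst-case values, and malformed messages are ignored.

\subsection{Hints and terminals}

We allow \emph{hints}, which are strings given to all nodes at fixed times. They may depend on $G$, $M$, and the past. Their total length will be $O(\log nb)$. To remove them, split the protocol at each hint into one copy per possible value, interleave the copies, and output the union of their lists. There are polynomially many copies, and one of them receives the right hints.

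The first hint names a set $T$ of regular nodes such that every regular node has a neighbor in $T$. To see that $O(\log n)$ bits suffice, include each node independently with probability $1-n^{-2/f}$. The result avoids $M$ with probability at least $n^{-2}$. Each regular node has more than $f$ regular neighbors, so independently all regular nodes have a regular neighbor in the set with probability at least $1-1/n$. By a union bound over all pairs $(G,M)$, a fixed family of $O(n^4)$ sets always contains a suitable one. We add node $0$ to $T$. Nodes in $T$ are \emph{terminals} and all other nodes are \emph{relays}.

\subsection{Mechanisms}

In a \emph{mechanism}, each terminal inputs a string of polynomial length and obtains, in polynomially many slots, a polynomial list of strings that includes its own. Terminal $v$ \emph{hears} $u$ if the string of $u$ is in the list of $v$ in every run, whatever $M$ sends. Polynomially many mechanisms can be run side by side, giving their \emph{union}. If $\cG$ is a mechanism, $\cG^3$ runs it three times, each terminal passing on its entire list. It realizes any chain of at most three hearing relations.

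\emph{Flooding} forwards each terminal's string along every sequence of identifiers with at most six edges, in separate slots. If the nodes of a sequence are regular, its last node receives the string when the sequence is a path of $G$, and nothing otherwise.

The \emph{replay} of past searches repeats them with every node adopting from the same sender at the same step. Each report is replaced by a table in which every terminal writes its own string. If a report reached $v$ through regular nodes, then in the replay $v$ hears every terminal on its way.

\subsection{Estimates of the coalition}

Fix
\begin{equation}
\begin{gathered}
\zeta=10^{-3},\qquad \gamma=2^{-19}\zeta^3,\qquad \kappa=64\gamma f,\\
\lambda=\gamma/800,\qquad \delta=\gamma\lambda^2 .
\end{gathered}
\end{equation}
The protocol runs in \emph{rounds}. At the start of a round, each terminal $t$ has a nonnegative vector $w_t\in\mathbb{R}^n$ whose \emph{error} $\|w_t-\one_M\|^2$ is at most a common bound $E\le f$. Initially $w_t=0$ and $E=f$. In particular, $\|w_t\|^2\le4f$.

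Vectors $w,w'$ are \emph{close} if $\|w-w'\|^2\le\delta f$. Let $U^j(w)$ be the set of relays $a$ with $w(a)\ge j\lambda$. For close vectors,
\begin{equation}\label{eq:close}
|U^{j+1}(w)\setminus U^j(w')|\le\delta f/\lambda^2=\gamma f.
\end{equation}

A \emph{probe} of $t$ is a set $Q$ of at most $48f$ relays that avoids $U^4(w)$ for some $w$ close to $w_t$. It is \emph{heavy} if $|Q\cap M|>\gamma f$. During a round, $t$ builds a polynomial \emph{library} of vectors and sets, starting with $w_t$. Its \emph{candidates} are all vectors $w+\lambda\one_Q$ and $(w+w')/2$ formed from the library. We call $t$ \emph{alerted} if some candidate has error at most $E-\delta f/4$. A terminal need not know whether it is alerted.

\begin{lemma}\label{lem:alert}
Terminal $t$ is alerted if its library contains a heavy probe of $t$, or the true vectors of two terminals that are not close.
\end{lemma}
\begin{proof}
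For a probe, Cauchy--Schwarz gives $\langle w_t,\one_Q\rangle\le192\lambda f+\sqrt{48\delta}f\le\gamma f/4$. If it is heavy, the error of $w_t+\lambda\one_Q$ is at most $E-\frac32\lambda\gamma f+48\lambda^2f\le E-\delta f/4$. If $w,w'$ have error at most $E$, their midpoint has error at most $E-\|w-w'\|^2/4$.
\end{proof}

\begin{lemma}\label{lem:sketch}
If all terminals are alerted, a hint of $O(\log nb)$ bits lets each of them choose a candidate of error at most $E-\delta f/8$.
\end{lemma}
\begin{proof}
The number of rounds will be bounded, so the entries of true vectors lie in a known set of bounded size. Discard library vectors with other entries, and candidates with $\|w\|^2>4f$. There are then $2^{O(n)}$ possible pairs $(w,M)$. Let $R$ be a polynomial bound on the total number of candidates in the network.

For a standard Gaussian vector $g$, the signs of $\langle g,w\rangle$ and $\langle g,\one_M\rangle$ differ with probability equal to the angle between the vectors divided by $\pi$. The error of $w$ is determined by this angle, $\|w\|$, and $|M|$. (If either vector is zero, no angle is needed.) By Hoeffding's inequality, a tuple of $O(\log R)$ Gaussian vectors estimates the error within $\delta f/16$, except with probability $1/(4R)$.

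By a Chernoff bound and a union bound, there is a fixed family of $O(nR)$ tuples in which, for every pair $(w,M)$, less than a fraction $1/R$ fail. One tuple therefore works for all candidates. The hint gives its index, the signs for $\one_M$, and $|M|$. Each terminal chooses a candidate of least estimated error.
\end{proof}

It remains to design a round after which either all regular nodes have $x$ in their lists, or all terminals are alerted.

\section{Maps and Their Channels}\label{app:maps}

At the start of a round, each node sends its neighbor list to its neighbors. The \emph{view} of a terminal $t$ consists of its identifier, its neighbor list, the lists it received, and $w_t$.

A \emph{map} $X$ is a set of purported views of distinct terminals. We also write $X$ for the set of these terminals, and $w_X$ for the vector in the view with the smallest identifier. The graph $G_X$ has the nodes of $X$ and all relays. It joins each $t\in X$ to its listed neighbors in this node set. It joins two relays when some view lists the first as a neighbor and the second in the list received from the first.

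A map is \emph{genuine} if all its views are true. Then every edge of $G_X$ between regular nodes is an edge of $G$. A map is \emph{valid} if its vectors are pairwise close and every set $Z$ of relays that separates two terminals in $G_X$ satisfies
\begin{equation}\label{eq:valid}
|Z\setminus U^3(w)|\ge\kappa\quad\text{for some vector $w$ of the map.}
\end{equation}
Validity can be checked from the map alone.

For a valid map, put $F=G_X-U^4(w_X)$ and $\kappa'=\kappa/2$. By \eqref{eq:close} and \eqref{eq:valid}, separating two terminals in $F$ takes at least $\kappa'$ relays. A \emph{connector} is a path of $F$ with at most six edges that joins two terminals through relays. A \emph{tree} is a set of connectors forming a spanning tree on $X$.

\begin{lemma}\label{lem:trees}
Each valid map determines polynomially many trees and polynomially many sets $Q$ of at most $48f$ relays of $F$ with the following property. If a set $B$ of at most $2f$ relays has $|B\cap Q|\le2\gamma f$ for all $Q$, then one of the trees avoids $B$.
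\end{lemma}
\begin{proof}
Note that $2\gamma f=\kappa'/16$. We describe a random process, independent of $B$, that starts from the singletons of $X$, merges parts along connectors, and records sets. A run is \emph{good} if it records a set with more than $\kappa'/16$ nodes of $B$, or builds a tree that avoids $B$. We show by induction that, from $r$ parts built without touching $B$, the run is good with probability at least $r^{-c}$, for a large absolute constant $c$.

If two parts are adjacent, merge them. Otherwise, assign each terminal to its part, and each relay adjacent to a terminal to the part of one such terminal. No two unassigned relays are adjacent. By Menger's theorem, each part $C$ has $\lceil\kappa'\rceil$ paths to other parts whose interiors are disjoint sets of relays. On each, let $z$ be the first node assigned to another part. It is preceded by a node $a$ assigned to $C$, either immediately or with one unassigned relay $a'$ in between. Shorten the path so that it begins at the terminal equal or assigned to $a$, and ends at the terminal equal or assigned to $z$.

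Group these paths into \emph{stars}. The paths through an unassigned $a'$ form a star with center $a'$ if there are at least two of them. The remaining paths with the same relay $z$ form a star with center $z$, to which the part of $z$ also belongs. Each path still left, where $z$ is a terminal, is a star with center $z$ and two parts. Every part of a star $e$ reaches the center by its own \emph{branch} of at most three edges. A relay is the center of at most one star, and is a noncentral node of at most one branch. Thus at most $4f$ stars meet $B$. Writing $|e|\ge2$ for the number of parts in $e$, we have $\sum_e(|e|-1)\ge\kappa'r/2$. Put $\eta=\kappa'/(32f)$ and $r_0=(4/\eta+8)/\eta$. These are absolute constants.

\emph{Case 1: $r\le r_0$.} Record the relays on the shortened paths of one part, and merge along a random one of these paths. Unless the run is already good, this avoids $B$ with probability at least $1/2$. It multiplies $r$ by at most $1-1/r_0$.

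\emph{Case 2: $r>r_0$, and the $4f$ largest stars carry at most half of $\sum_e(|e|-1)$.} Merge all parts of a star chosen uniformly among the $m$ stars. Since $(1-y)^{-c}\ge1+cy$, the run is good with probability at least
\begin{equation}
\frac{r^{-c}}m\sum_{e\text{ avoids }B}\Big(1+c\,\frac{|e|-1}r\Big)\ge r^{-c}\,\frac{m-4f+c\kappa'/4}m .
\end{equation}
This is at least $r^{-c}$ if $c\ge16f/\kappa'$.

\emph{Case 3: otherwise.} The $4f$ largest stars carry at least $\kappa'r/4$, and those among them with fewer than $\eta r$ parts carry at most $\kappa'r/8$. So there are $\lceil\kappa'/8\rceil$ stars with at least $\eta r$ parts. Record their centers. Choose one of them at random, keep each of its branches with probability $1/2$, and merge the kept parts. (Abort if fewer than two are kept.) Unless the run is already good, at most half of the centers are in $B$. At most a quarter of these stars have more than $2/\eta$ branches with a noncentral node in $B$. So with probability at least $2^{-2/\eta-3}$, the merge avoids $B$ and joins at least $\eta r/4$ parts. It then multiplies $r$ by at most $1-\eta/8$.

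In Cases 1 and 3, a constant probability buys a constant factor in $r$, so the induction closes for large $c$. There are at most $2^n$ sets $B$, so some family of $O(n^{c+1})$ runs contains a good run for each. Take the trees and recorded sets of the first such family in a fixed order.
\end{proof}

A terminal may \emph{hold} a map only if the map is valid and contains its true view. It then keeps the map for the rest of the round, and adds the vectors of the map and the sets $Q$ to its library. These sets are probes of that terminal. A set of at most $f$ relays is \emph{light} for the map if it has at most $\gamma f$ nodes in each $Q$. By Lemma~\ref{lem:alert}, $M$ is light for every map held by a terminal that is not alerted.

The holders of a map run the following \emph{channel} for a sender $u\in X$ with a string $y$. They communicate along connectors by flooding, and label their messages with the map. For each tree, $u$ starts with $D=\emptyset$, and the following is repeated more times than there are connectors.
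\begin{enumerate}
\item The pair $(y,D)$ is passed from $u$ along the tree.
\item For $n$ steps, each terminal sends its pair along all its connectors. A terminal with pair $(y',D')$ discards it if that same pair fails to arrive along some connector outside $D'$. It notes the step and the connector.
\item A terminal that still has $(y',D')$ \emph{outputs} $y'$, provided that some light set meets every connector in $D'$.
\item The notes are passed to $u$ along the tree, and $u$ adds the connector of an earliest note to $D$.
\end{enumerate}

\begin{lemma}\label{lem:channel}
Let $M$ be light for $X$. If some terminal outputs $y'$, then all terminals of $X$ hold the map, the map is genuine, and $y'=y$. Conversely, if all terminals of $X$ hold the map, they all output $y$.
\end{lemma}
\begin{proof}
Suppose that $v$ outputs $y'$, with a light set $B'$ meeting all connectors in $D'$. By Lemma~\ref{lem:trees}, some tree avoids $M\cup B'$. Its connectors consist of regular nodes and are not in $D'$. By induction, a terminal at distance $j$ from $v$ in this tree sent $(y',D')$ in step $n-j+1$. So every terminal holds the map, which is therefore genuine, and $u$ started with this pair.

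For the converse, consider a tree that avoids $M$. All terminals start each repetition with the same pair, so an earliest note names a new connector that meets $M$. Some repetition has no note, and in it $M$ is the required light set.
\end{proof}

In the \emph{direct} mechanism, each terminal sends its string on the channels of all maps it holds, and keeps the first output for each sender. Its list has at most $n$ entries, however many maps it holds.

\section{Merging}\label{app:merge}

\subsection{The stages}

Each terminal starts by holding and \emph{accepting} the map that consists of its own view. Its \emph{current} map is a largest accepted map, and changes only when a strictly larger one is accepted. A round has $n^2$ stages, each with four steps. In the first two, a terminal acts on behalf of its current map $C$. It shares what it receives with the other terminals of $C$ by the direct mechanism, and they all apply the same rule.

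\emph{Step 1: links and arcs.} These are chosen anew in each stage. Consider sequences that join two terminals through at most three distinct relays. Such a sequence is \emph{free} for $C$ if exactly one end is in $C$, and its relays avoid $U^1(w_C)$ and all sequences that $C$ has adopted so far.

The sequences are examined one at a time, up to reversal. Each end reports along the sequence whether it is free and whether its map has fewer than $f/4$ links. An end adopts it as a \emph{link} if it is free for both and at least one has fewer than $f/4$ links.

Afterward, while $C$ has fewer than $f/4$ links and arcs in total, it adopts as an \emph{arc} any free sequence with at most two relays along which it received a report, if there is one. An arc needs no consent from the other end, and an arc without relays may be repeated. Let $\deg C$ count links and arcs. If $\deg C<2f$, their relays form a probe, which is added to the library.

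\emph{Step 2: diffusion.} This defines a mechanism. A map $C$ forms the table of its terminals' strings, and maintains a weighted list of tables of total weight at most $1$. In each of $\lceil\log_2\Lambda\rceil$ iterations, it reads the list sent along each link and arc, treating a list of weight above $1$ as empty. Its new list is half the average of these, plus its own table with weight $1/2$. Weights are rounded down to multiples of $1/\Lambda$, where $\Lambda$ is a sufficiently large fixed power of $n$.

Let $\cS$ be the cube of the union of flooding, the direct mechanism, and diffusion. All views are sent by $\cS$. The views that a terminal receives form its \emph{pool}, and their vectors enter its library.

\emph{Step 3: proposals.} For a terminal $v$, let $\cR_v$ consist of the vectors in $[0,1]^n$ whose restriction to the relays is a sum $\ell'+\ell''$ of nonnegative vectors with
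\begin{equation}\label{eq:target}
\ell''_a\le\frac1{8f},\ \ \ell'_a\le\frac1\kappa,\ \ \sum_a\ell'_a\le6,\ \ \sum_{a\in U^3(w_v)}\!\!\ell'_a\le\frac18 .
\end{equation}
Terminal $v$ chooses from its pool, if possible, a valid map that contains its true view and is larger than its current map. It sends the map by $\cS$, and every recipient that may hold it does so.

For each terminal $t$ of the map, $v$ then runs a collection with target $\cR_v$. The only possible source is $t$, which is a source if it holds the map. Queries are sent by $\cS$ and then flooded. In these searches, terminals also read each other's reports by the direct mechanism. After a success, $v$ decomposes the point of $\cR_v$ nearest to the scores as in \eqref{eq:target}, and adds to its library the probe
\begin{equation}\label{eq:ackprobe}
Q=\{a\notin U^3(w_v):\ \ell'_a\ge1/(8f)\}.
\end{equation}
If the collection for $t$ fails, $v$ deletes that view of $t$ from its pool and chooses a map again. It stops when all collections for a map succeed or no map is available.

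\emph{Step 4: tests.} On every held map, the smallest terminal sends a fixed bit over the channel. A terminal that outputs it accepts the map.

The list size of $\cS$ does not depend on the number of held maps. So each stage adds at most a fixed polynomial number of maps and library entries, and the total cost is polynomial.

\subsection{A quiet stage}

The sizes of the current maps sum to at most $n^2$. So in some stage no current map changes, and we fix such a stage. In this appendix, \emph{alerted} refers to the libraries after all stages, and \emph{accepted} means accepted before the fixed stage.

By Lemma~\ref{lem:channel}, a map accepted by an unalerted terminal is genuine and is accepted by all its terminals. An unalerted terminal never reads a wrong string directly, and it hears all terminals of its accepted maps.

A terminal is \emph{exposed} if one of its accepted maps contains an alerted terminal, or if it hears one in the replay of this stage. In particular, alerted terminals are exposed. A \emph{reliable step} is an edge of $G-M$, or a step to an unalerted terminal from a terminal of one of its accepted maps.

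\begin{lemma}\label{lem:progress}
Let $X$ be a genuine valid map, and let $v\in X$ be unexposed. Suppose that each $t\in X$ hears $v$ and is heard by $v$ under $\cS$. Suppose also that each $t\in X$ has a flow to $v$ with load in $\cR_v$ that takes reliable steps and stays within distance $2$ of $X$ in $G-M$. Then $X$ is no larger than the current map of $v$.
\end{lemma}
\begin{proof}
Suppose that $X$ is larger. Its views are in the pool of $v$. By Lemma~\ref{lem:collect}(a), with reliable steps as edges, none of them is ever deleted. So $v$ stops at a map $X'$, larger than its current one, for which all collections succeed. The probes \eqref{eq:ackprobe} are not heavy. In each of these collections, Lemma~\ref{lem:collect}(b) and \eqref{eq:target} therefore give
\begin{equation}
\sum_{m\in M}s_m\le\frac1{8f}+\frac18+\frac18+\frac18+\frac{\gamma f}\kappa<1 .
\end{equation}
The terms account for the distance to $\cR_v$, for $\ell''$, and for $\ell'$ on $U^3(w_v)$, on the other relays outside $Q$, and on $Q$.

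Trace back a stored report whose set avoids $M$. It meets no alerted terminal, because $v$ would hear the first one in the replay. So every step was read correctly, and the report comes from a true source. Hence all terminals of $X'$ hold it. By Lemma~\ref{lem:channel}, $v$ accepts $X'$ in Step 4, which contradicts the choice of the stage.
\end{proof}

A \emph{cluster} is a current map all of whose terminals are unexposed. A terminal in no cluster is \emph{stray}.

\begin{lemma}\label{lem:clusters}
A cluster is the current map of each of its terminals. Distinct clusters are disjoint and nonadjacent.
\end{lemma}
\begin{proof}
Let the cluster $C$ be the current map of $t$, and let $C'$ be the current map of $v\in C$. Terminal $v$ has accepted both. Their vectors are pairwise close by Lemma~\ref{lem:alert}. A set that separates two terminals of $C\cup C'$ separates two terminals of $C$ or two of $C'$, so the union is valid. Its terminals are unalerted, hear $v$, and reach $v$ in one reliable step. Lemma~\ref{lem:progress} gives $C\subseteq C'$. Then $t$ has accepted $C'$, so $C'=C$.

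If two clusters were adjacent, their terminals would hear each other under $\cS$. Their union would be valid for the same reason, with flows that use no relay. This contradicts Lemma~\ref{lem:progress}.
\end{proof}

Thus each cluster acts as a single party in Steps 1 and 2. The \emph{anchors} of a cluster $C$ are the regular nodes of $U^1(w_C)$ within distance $3$ of $C$ in $G-M$. The cluster is \emph{anchored} if it has at least $\zeta f$ anchors.

\begin{lemma}\label{lem:structure}
If no cluster contains all terminals, then under diffusion every unanchored cluster hears a stray terminal or all terminals of an anchored cluster.
\end{lemma}
\begin{proof}
Call a link or arc \emph{clean} if it avoids $M$. A clean link or arc is a path of $G$, and a clean link between two clusters is adopted by both. We show that if the claim fails, some clusters could merge.

\emph{1) Degrees.} Let $C$ be unanchored. While it has fewer than $f/4$ links and arcs, their relays and its anchors number at most $f$. Some path of $G-M$ avoids them and joins $C$ to another terminal. Take the first node on it that is, or is adjacent to, a terminal outside $C$. The preceding node, if any, is in $C$ or adjacent to $C$. This gives a free sequence with at most two relays. Hence $\deg C\ge f/4$.

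The links and arcs of $C$ share no relay, so at most $f$ are unclean. If $\deg C<2f$, at most $\gamma f$ are, since their probe is not heavy. If $\deg C\ge2f$, there are no arcs. So at least half of the links and arcs are clean. Moreover, if $C$ has $r_C$ clean links, it has at most $2r_C+\gamma f$ links.

\emph{2) Peeling.} Let $z$ be a cluster or a stray terminal. Put $h_z(t)=\frac12[t=z]$ for stray $t$, and for clusters define $h_z$ by
\begin{equation}\label{eq:h}
h_z(C)=\frac12[C=z]+\frac1{2\deg C}\sum h_z(\text{other end}),
\end{equation}
where the sum is over the clean links and arcs of $C$, and the last term is zero if $\deg C=0$. Each iteration halves the largest shortfall of the actual weights from $h_z$ and adds at most $1/\Lambda$. So $C$ hears $z$ if $h_z(C)\ge4/\Lambda$.

For a set $Y$ of clusters, let $\vol Y=\sum_{C\in Y}\deg C\le n^4$. Start with all unanchored clusters. In each iteration, remove every $C$ that has at least $\zeta\deg C$ clean links and arcs ending outside the present set. If $C$ is removed in iteration $j$, the sum of $h_z(C)$ over stray and anchored $z$ is at least $\frac12(\zeta/2)^j$.

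If every iteration removes a fraction $\zeta$ of the volume, the set is empty after $O(\log n)$ iterations, and the lemma follows for large $\Lambda$. Otherwise, we reach a nonempty set $Y$ of volume $V$ from which at most $2\zeta V$ clean links and arcs leave. We derive a contradiction.

\emph{3) Many links lie inside $Y$.} Let $\Phi_C$ consist of the anchors of $C$ and the relays on its links. Put $\Phi=\bigcup_{C\in Y}\Phi_C$ and $r=\sum_{C\in Y}r_C$. Part 1 gives $|\Phi|\le6r+16\zeta V$.

Consider the clean arcs with both ends in $Y$. By Lemma~\ref{lem:clusters}, each has a relay. A cluster $C$ with an arc had fewer than $f/4$ links throughout, and the arc avoids $\Phi_C$. Since it did not become a link, it meets $\Phi$. No two of these arcs have the same first relay, because the path through that relay between their owners would have become a link. For the same reason, no two arcs with first relays outside $\Phi$ have the same second relay. Hence there are at most $2|\Phi|$ such arcs, and
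\begin{equation}
V/2\le r+2\zeta V+12r+32\zeta V .
\end{equation}
It follows that at least $(r-2\zeta V)/2\ge V/60$ clean links have both ends in $Y$. From now on we use only these links.

\emph{4) A dense set whose members hear each other.} For $C_0\in Y$, define $g_{C_0}\le h_{C_0}$ on $Y$ by \eqref{eq:h}, using only these links. They are undirected, so $g_{C_0}(C)\deg C=g_C(C_0)\deg C_0$.

Let $C_0\in Y'\subseteq Y$, and write $g=g_{C_0}$ and $S_\tau=\{C\in Y':g(C)>\tau\}$. Let $\partial_\tau$ count the links between $S_\tau$ and $Y'\setminus S_\tau$, and put $\alpha=\zeta/4$. We have $\sum_{C'\sim C}g(C')\le2g(C)\deg C$, and $(y^\alpha-u^\alpha)_+\le\alpha u^{\alpha-1}y$ for $u>0$. Therefore
\begin{align}
\int_0^\infty\!\partial_\tau\,d(\tau^\alpha)&\le2\alpha\sum_{C\in Y'}g(C)^\alpha\deg C\notag\\
&=2\alpha\int_0^\infty\!\vol S_\tau\,d(\tau^\alpha).
\end{align}
The last integral is at least $1/2$, because $g(C_0)\ge1/2$. The range $\tau\le\tau_0\triangleq(4n^4)^{-1/\alpha}$ contributes at most $1/4$ to it. So some $\tau>\tau_0$ has $S_\tau\ne\emptyset$ and $\partial_\tau\le\zeta\vol S_\tau$. For $\Lambda\ge4n^4/\tau_0$, every cluster of $S_\tau$ hears $C_0$ and is heard by it. Thus all terminals in $S_\tau$ hear each other under $\cS$.

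Removing such sets one after another partitions $Y$ and cuts at most $\zeta V$ links. Some part $S$ therefore contains at least $\vol S/64\ge f|S|/256$ links. By Lemma~\ref{lem:alert}, the vectors of its terminals are pairwise close. Fix one of them, $w^*$, and discard the links that meet $U^2(w^*)$. By \eqref{eq:close}, each cluster loses at most $\gamma f$ links. At least $2\zeta f|S|$ links remain.

\emph{5) A well-connected core.} For each remaining link and each of its ends $C$, put the first relay, counted from $C$, into a set $R_C$. If that relay is first for no other end of a remaining link, also put the second relay, if any, into $R_C$.

Two clusters with $a\in R_C\cap R_{C'}$ are then joined by a path through $a$ that has at most three relays and uses only the first two edges of links. We call it a \emph{bridge at $a$}. A relay lies on bridges at no more than two nodes $a$, namely itself and the relay that follows it on the only link where it is first. Bridges are paths of $G-M$, avoid $U^2(w^*)$, and are contained in $G_{C\cup C'}$.

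For $X\subseteq S$, let
\begin{equation}
\sigma(X)=\sum_{C\in X}|R_C|-\Big|\bigcup_{C\in X}R_C\Big|.
\end{equation}
Each remaining link has a relay $a$ that lies in $R_C$ for one of its ends $C$ and in at least one other such set. Different links give different pairs $(a,C)$. So there are at most $2\sigma(S)$ links, and $\sigma(S)\ge\zeta f|S|$.

Take a minimal $X\subseteq S$ with $|X|\ge2$ and $\sigma(X)\ge\zeta f(|X|-\sqrt{|X|})$. Split it into parts $X_1,X_2$ of sizes $1\le m\le m'$. The number of nodes $a$ with a bridge between the parts is
\begin{align}
\sigma(X)-\sigma(X_1)-\sigma(X_2)&\ge\zeta f\big(\sqrt m+\sqrt{m'}-\sqrt{m+m'}\big)\notag\\
&\ge\zeta f\sqrt m/2 .\label{eq:expand}
\end{align}
So it takes at least $\zeta f\sqrt m/4\ge2\kappa$ relays to meet all these bridges.

\emph{6) Flows.} Suppose that two clusters of $X$ have $|R_C\cap R_{C'}|\ge4\kappa$. Replace $X$ by this pair. It still takes $2\kappa$ relays to meet all bridges. The bridge at a uniformly random common node is a flow with relay load $\ell'\le1/\kappa$ and $\sum_a\ell'_a\le3$. Take $\ell''=0$.

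Otherwise, for $C\in X$, choose uniformly a node of $R_C$ that is shared with another cluster of $X$, and cross a bridge there. By \eqref{eq:expand} there are at least $\zeta f/2$ choices. So this step has relay load at most $4/(\zeta f)\le1/(2\kappa)$, and the distribution $\pi_C$ of its endpoint has masses at most $8\kappa/(\zeta f)=(\zeta/32)^2$. For any $C,C'\in X$ and any split as above,
\begin{equation}
|\pi_C(X_1)-\pi_{C'}(X_1)|\le\min\Big\{1,\frac{\zeta^2m}{32^2}\Big\}\le\frac{\zeta f\sqrt m}4\cdot\frac1{8f}.
\end{equation}
Apply the max-flow min-cut theorem to the union of the bridges of $X$, with clusters contracted and capacity $1/(8f)$ at each relay. It routes $\pi_C$ to $\pi_{C'}$ with relay load $\ell''\le1/(8f)$. Adding the step from $C$ and the reversed step from $C'$ gives a flow from $C$ to $C'$. These two steps contribute $\ell'\le1/\kappa$ with $\sum_a\ell'_a\le6$.

In both cases, movement inside a cluster takes one reliable step. Let $v$ be any terminal in $X$. By \eqref{eq:close}, at most $\gamma f$ relays on bridges lie in $U^3(w_v)$, and $\gamma f/\kappa\le1/8$. So the loads are in $\cR_v$.

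Finally, the union of the clusters of $X$ is a genuine valid map. Indeed, a separator either splits a cluster, and then satisfies \eqref{eq:valid} already, or it contains $2\kappa$ relays on bridges, at least $\kappa$ of which are outside $U^3(w_v)$. This map is larger than the cluster of $v$, which contradicts Lemma~\ref{lem:progress}.
\end{proof}

\section{Proof of Theorem~\ref{th:list}}\label{app:finish}

Let $\cG_1$ be the cube of the union of flooding, the direct mechanism, and the diffusions and replays of all stages. A stray terminal is exposed or directly hears an exposed terminal, and an exposed terminal hears an alerted one. Call the smallest terminal of an anchored cluster its \emph{head}. Under $\cG_1$ we have two facts.
\begin{itemize}
\item[(i)] Unless one cluster contains all terminals, every terminal hears an alerted terminal or a head, by Lemma~\ref{lem:structure}.
\item[(ii)] Heads whose clusters share an anchor hear each other, since the clusters are within distance $6$ in $G-M$.
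\end{itemize}

\subsection{Attempts to broadcast}

A terminal $v$ \emph{attempts} to send a string $y$ with a mechanism $\cG$ as follows. It runs a collection with target $\cP(T)$, over the edges of $G$ only, and includes $y$ in every query. Each query is sent by $\cG$ and then flooded. The sources are the terminals that obtain the query from the flooding but not from $\cG$.

The attempt is \emph{complete} if $\cG$ delivers some query to all terminals. Then all regular nodes receive $y$.

If it is not complete, then in each search some terminal $t$ misses the query. Take $f+1$ internally disjoint paths from $v$ to $t$ in $G-M$. Cut each at its first node that is, or is adjacent to, a terminal that missed the query, and extend it to that terminal. Every node of the resulting path is within distance $3$ of a terminal that received the query, so it has the query after flooding. These paths form a flow from sources with load in $\cP(T)$. By Lemma~\ref{lem:collect}, a report reaches $v$ from a true source through regular nodes. We conclude:
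\begin{itemize}
\item[(iii)] If an attempt is not complete, then in its replay $v$ hears a terminal that does not hear $v$ under $\cG$.
\end{itemize}

\subsection{The end of a round}

Fix an integer constant $m>16/(\lambda^2\zeta)$. After the stages, the round has levels $i=1,\dots,m$. At level $i$, every terminal $v$ runs a collection with target $\cP(T)$ whose only source is node $0$, with payload $x$. It sends each query by an attempt with $\cG_i^3$. It then sends the list of stored payloads by one more attempt. All nodes add the payloads they receive to their output lists. Let $\cG_{i+1}$ be the cube of the union of $\cG_i$ and the replays of level $i$. After the last level, the terminals send their libraries by $\cG_m$ and add what they receive to their own. Since $m$ is constant, the cost is polynomial.

Suppose that all attempts of some terminal at some level are complete. Its collection succeeds because $G-M$ is $(f+1)$-connected, and one stored payload is $x$. Then every regular node outputs $x$. This happens, in particular, if one cluster contains all terminals.

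Suppose that it does not happen. We show that every terminal $v_0$ ends the round alerted. By (i), $v_0$ hears under $\cG_1$ a terminal $v_1$ that is alerted or is a head. Assume inductively that $v_1,\dots,v_i$ are heads with disjoint anchor sets, and that $v_0,\dots,v_i$ hear $v_i$ under $\cG_i$.

By (iii), in a replay of level $i$, $v_i$ hears a terminal $u$ that does not hear $v_i$ under $\cG_i^3$. By (i), $u$ hears under $\cG_1$ a terminal $v_{i+1}$ that is alerted or is a head. So $v_0,\dots,v_i$ hear $v_{i+1}$ under $\cG_{i+1}$. Suppose that $v_{i+1}$ is a head sharing an anchor with some $v_j$, where $1\le j\le i$. Then $u$ hears $v_{i+1}$, which hears $v_j$ by (ii), which hears $v_i$, all under $\cG_i$. This contradicts the choice of $u$, so the anchor sets stay disjoint.

If this sequence reaches an alerted terminal by index $m$, then $v_0$ receives its library and is alerted. Otherwise, $v_0$ receives the vectors of $m$ heads with disjoint anchor sets. The restriction of $w_{v_i}$ to its anchors has norm at least $\lambda\sqrt{\zeta f}$. If all these vectors were close to $w_{v_0}$, we would have
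\begin{equation}
\|w_{v_0}\|^2\ge m\big(\lambda\sqrt{\zeta f}-\sqrt{\delta f}\big)^2\ge m\lambda^2\zeta f/4>4f,
\end{equation}
which is impossible. So one of them is not close to $w_{v_0}$, and $v_0$ is alerted by Lemma~\ref{lem:alert}.

In each round, therefore, either $x$ reaches all regular nodes, or Lemma~\ref{lem:sketch} lowers $E$ by $\delta f/8$. Errors are nonnegative and $E$ starts at $f$, so $x$ is delivered within $\lceil8/\delta\rceil+1$ rounds. This number is an absolute constant. Each round has polynomial cost and uses one hint of $O(\log nb)$ bits. Removing the hints as in Appendix~\ref{app:prelim} completes the proof. \hfill\qedsymbol

\end{document}
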